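# Sharp Thresholds for the Anti-Convergence of Objective-Function-Free Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many optimization methods that never evaluate the objective function can be made to generate a diverging optimality gap on a lower bounded, locally Lipschitz smooth objective. We determine when some better method can avoid this behavior. In one dimension, it can always be avoided. In two or more dimensions, every convergent method is subject to it, even with randomization, higher derivatives, numerical integration, or finitely many exact objective evaluations. We then characterize the growth of the local Lipschitz constant that is compatible with a prescribed evaluation complexity. Among methods with the classical $O(\epsilon^{-2})$ complexity on globally Lipschitz smooth problems, deterministic methods tolerate no growth, while randomized methods tolerate exactly quadratic growth.

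**Keywords:** Local Lipschitz Smoothness · Objective-Function-Free Optimization · Anti-Convergence · Randomized Methods

## 1 Introduction

In quasi-likelihood estimation and related applications, the objective function is an integral that is costly to compute, while its gradient has a closed form. Such problems invite the use of objective-function-free optimization (OFFO) methods. Varner and Patel [8] show that many of these methods exhibit *anti-convergence*: on some lower bounded objective with a locally Lipschitz continuous gradient, their optimality gap diverges. This motivates their method with event-driven objective evaluations.

Existing anti-convergence results treat particular methods [6, 7], or a one-dimensional model in which the method can be steered along an increasing sequence of points [8]. They do not cover a method that restarts, samples at random, or goes back to examine a region it has already crossed. We therefore ask: *can any OFFO method drive the gradient to zero while keeping the optimality gap bounded, and how much slower must it be in order to do so?*

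Table 1 gives the answer for polynomial growth, and Theorems 4 and 5 give it in general. We call a method *safe* on a class of objectives if its optimality gap is almost surely bounded on each member.

**Table 1.** The best complexity, on globally Lipschitz smooth objectives, of an OFFO method that is safe on the indicated class. Here $L(R)$ and $G(R)$ are the Lipschitz constant and the largest norm of the gradient on the ball of radius $R$, and $p\ge0$. Complexities below $\epsilon^{-2}$ are not considered. "Impossible" means that no convergent method is safe.

| Dimension | Class | Deterministic | Randomized |
|---|---|---|---|
| $n=1$ | no growth restriction | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $n\ge2$ | $L(R)=O(R^p)$ | $\epsilon^{-(2+p)}$ | $\epsilon^{-\max(2,\,1+p/2)}$ |
| $n\ge2$ | $G(R)=O(R^p)$ | impossible | $\epsilon^{-\max(2,\,1+p)}$ |
| $n\ge2$ | no growth restriction | impossible | impossible |

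For comparison, Armijo's line search with exact objective values is safe and has complexity $O(\epsilon^{-2})$ in every row. OFFO methods such as Adagrad match this complexity [4]. Our results show that any deterministic OFFO method that does so is unsafe once $L(R)$ may grow, however slowly. A randomized method can match it and remain safe up to $L(R)=O(R^2)$, and no further. This is the growth of quartic polynomials, and of objectives that are smooth relative to the quartic kernel of [1].

A simple calculation suggests the thresholds. To reach a gradient norm of about $1/R$, a method may have to travel a distance of about $R$. Suppose it evaluates $N$ gradients on the way. A rise of unit height can be spread between $N$ known points with curvature $N/R^2$. To miss $N$ random points, the rise is instead placed in one interval of length $R/N$, which requires slope $N/R$ and curvature $(N/R)^2$.

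Hiding a rise between queries is a known device [3, 5, 9]. In particular, Chewi, Bubeck and Salim [3] use both placements to separate deterministic from randomized gradient-only methods in one dimension; see [12] for two dimensions. Those results count the queries needed to find a stationary point on an instance chosen for one tolerance. We need a single objective that deceives the method infinitely often, although the method may eventually discover every hidden rise. In one dimension this is impossible, since a discovered rise brackets a stationary point. In two dimensions we let each rise decay along the second coordinate, so that no stationary point is created.

Our upper bounds also use earlier ideas. Evaluating the gradient at a random point of a step appears in [11]. The estimate that a rise occupies a set of appreciable measure appears in [3]. Zhang and Hong [10] confine the iterates to a ball of radius $O(1/\epsilon)$ when the local Lipschitz constants are known, and our deterministic upper bound is essentially theirs, with restarts added to handle an unknown factor. To our knowledge, the anti-convergence theorem for arbitrary methods, the randomized safety guarantee, and the resulting thresholds are new.

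Section 2 specifies the problem classes. Section 3 proves the anti-convergence theorem. Section 4 describes our algorithm, Section 5 analyzes it, and Section 6 combines the bounds. Section 7 concludes.

## 2 Problem Formulation

We minimize $F:\mathbb R^n\to\mathbb R$ from the initial point $\theta_0=0$ under two assumptions.

**Assumption 1.** $\Delta:=F(\theta_0)-\inf F$ is finite.

**Assumption 2.** The gradient $\dot F$ exists and is locally Lipschitz continuous.

Let $\mathcal F$ be the class of such objectives. Let $B(R)$ be the closed Euclidean ball of radius $R$ about $\theta_0$. Let $L(R)$ be the Lipschitz constant of $\dot F$ on $B(R)$, and let $G(R)=\max_{B(R)}\|\dot F\|$.

**Definition 1.** A *growth function* is a nondecreasing map $[1,\infty)\to[1,\infty]$. For growth functions $\ell$ and $g$, the class $\mathcal F(\ell,g)$ consists of those $F\in\mathcal F$ for which there is a constant $K_F\geq 1$ with
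$$L(R)\le K_F\,\ell(R)\quad\text{and}\quad G(R)\le K_F\,g(R),\qquad\forall R\ge1.$$

Thus $\mathcal F(\infty,\infty)=\mathcal F$, and $\mathcal F_{\rm glo}:=\mathcal F(1,\infty)$ is the globally Lipschitz smooth class. Methods are not told $K_F$ or $\Delta$.

**Definition 2.** A *rate* is a function $\omega(R)=R^2v(R)$, where $v:(0,\infty)\to[1,\infty)$ is nondecreasing.

The smallest rate, $\omega(R)=R^2$, corresponds to the optimal dimension-free complexity [2]. Every rate satisfies
$$\omega(aR)\ge a^2\omega(R),\qquad\forall a\ge1. \tag{1}$$

With $\mu=\min(\sqrt\ell,g)$, our deterministic and randomized thresholds are the following.

**Condition D.** There is a $K\ge1$ such that $R^2\ell(R)\le\omega(KR)$ for all $R\ge1$.

**Condition R.** There is a $K\ge1$ such that $R\,\mu(R)\le\omega(KR)$ for all $R\ge1$.

## 3 Anti-Convergence Results for Arbitrary OFFO Methods

### 3.1 Mathematical Model

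At each time $k=1,2,\dots$, an *OFFO method* chooses a point $z_k$, receives $\dot F(z_k)$, and reports an iterate $\theta_k$. Its choices are arbitrary measurable functions of the information received so far and of a random seed. It is *deterministic* if it does not use the seed. Define
$$T(\epsilon)=\inf\{k\ge0:\|\dot F(\theta_k)\|\le\epsilon\},$$
so that $\theta_{T(\epsilon)}$ is the point returned by the usual stopping rule.

**Definition 3.** A method

1. is *convergent* if $T(\epsilon)<\infty$ almost surely for every $F\in\mathcal F_{\rm glo}$ and $\epsilon>0$;
2. has *order* $\omega$ if, for every $F\in\mathcal F_{\rm glo}$ and $\alpha>0$, there is a $C\ge1$ such that $\mathbb P[T(\epsilon)\le\omega(C/\epsilon)]\ge1-\alpha$ for all $\epsilon\in(0,1)$;
3. is *safe* on a class if $\sup_kF(\theta_k)<\infty$ almost surely for every $F$ in the class.

These requirements are deliberately weak. Our algorithm will satisfy stronger versions of all three.

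The anti-convergence theorem allows a more powerful oracle. An *extended method* runs on $C^\infty$ objectives and receives all derivatives of positive order at $z_k$. It may also request $F(z_k)$, provided that it almost surely does so only finitely often on each $C^\infty$ member of $\mathcal F_{\rm glo}$. For extended methods, Definition 3 is restricted to $C^\infty$ objectives. Every OFFO method is an extended method.

### 3.2 Objective Function Construction

We use two building blocks: a slope that forces a method to travel, and a rise that it does not notice. Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Let $c$ bound both $|\sigma'|$ and $|\sigma''|$.

**Lemma 1.** Let $1\le R_1<R_2<\cdots$ tend to infinity, and let $\epsilon_m=2^{-m}/R_m$. There is a positive $C^\infty$ function $\phi$ on $\mathbb R$, with $\phi'$ and $\phi''$ bounded, such that $\phi'<0$ everywhere and $\phi'\le-2\epsilon_m$ on $(-\infty,2R_m]$ for every $m$.

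*Proof.* Take
$$\phi(s)=2\sum_{m\ge1}\epsilon_m\int_s^\infty\bigl[1-\sigma(x/R_m-2)\bigr]\,dx.$$
The $m$th integrand lies in $[0,1]$, equals $1$ for $x\le2R_m$, and vanishes for $x\ge3R_m$. Hence the series is at most $2\sum_m\epsilon_m(3R_m+|s|)<\infty$. Each differentiated series converges uniformly, because $R_m\ge1$ and $\sum_m\epsilon_m\le1$. The claims follow by differentiating termwise. ∎

**Lemma 2.** Let $R,H>0$, let $M,N$ be positive integers, and let $s_1,\dots,s_N$ be real random variables. There is a nonrandom, nondecreasing $C^\infty$ function $W$, equal to $0$ on $(-\infty,R]$ and to $H$ on $[2R,\infty)$, such that

**(a)** with probability at least $1-1/M$, $W$ is constant near every $s_k$; moreover, $|W'|\le cHMN/R$ and $|W''|\le cH(MN/R)^2$.

If the $s_k$ are nonrandom, we can instead arrange that

**(b)** $W$ is constant near every $s_k$, $|W'|\le2cH/R$, and $|W''|\le4cHN/R^2$.

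*Proof.* For (a), divide $(R,2R)$ into $MN$ open cells of width $w=R/(MN)$. The expected number of points in some cell $(x,x+w)$ is at most $1/M$. Take $W(s)=H\sigma((s-x)/w)$.

For (b), use $2N$ open cells of width $w=R/(2N)$. Select $N$ empty cells $(x,x+w)$, and sum $(H/N)\sigma((s-x)/w)$ over them. ∎

### 3.3 Anti-Convergence Result

**Theorem 1.** Let $n\ge2$, let $\ell,g$ be growth functions, and let $\omega$ be a rate. Consider an extended method for which one of the following holds.

1. It is convergent, and $\ell\equiv g\equiv\infty$.
2. It is convergent and deterministic, and $\ell\equiv\infty$.
3. It has order $\omega$, and Condition R fails.
4. It has order $\omega$ and is deterministic, and Condition D fails.

Then there exist a positive $C^\infty$ objective $F\in\mathcal F(\ell,g)$ with no stationary point, and tolerances $\bar\epsilon_i\downarrow0$, such that, almost surely,
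$$T(\bar\epsilon_i)<\infty\quad\text{and}\quad F(\theta_{T(\bar\epsilon_i)})\ge i\qquad\text{for all sufficiently large } i.$$

*Proof.* We choose a base objective, add one rise at a time, and pass to the limit.

*The base objective.* In cases 1 and 2, let $R_m=m$. In cases 3 and 4, choose $1\le R_m\uparrow\infty$ so that, with $\epsilon_m=2^{-m}/R_m$,
$$R_m\,\mu(R_m)>\omega(m/\epsilon_m)\ \text{ in case 3},\qquad R_m^2\,\ell(R_m)>\omega(m/\epsilon_m)\ \text{ in case 4}. \tag{2}$$
These are violations of the relevant condition with $K=m2^m$, and such violations occur at arbitrarily large $R$. Indeed, this is clear if the growth function takes the value $\infty$. Otherwise, violations confined to a bounded interval could be removed by enlarging $K$.

Write $(s,t)$ for the first two coordinates of $\theta$. With $\phi$ from Lemma 1, let $F_0(\theta)=\phi(s)+\phi(t)$. We will define $F_i=F_{i-1}+V_i$, where
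$$V_i(\theta)=W_i(s)\bigl[1-\sigma(t/S_i-1)\bigr],$$
$W_i$ comes from Lemma 2, and $S_i>0$. Note that $V_i$ is nonnegative and nonincreasing in $t$. It equals $W_i(s)$ for $t\le S_i$ and vanishes for $t\ge2S_i$. Consequently, each $F_i$ is a $C^\infty$ member of $\mathcal F_{\rm glo}$, and
$$\partial_tF_i(\theta)\le\phi'(t)<0. \tag{3}$$

*Adding the $i$th rise.* Run the method on $F_{i-1}$. For each $m$, choose an integer $N=N(m)\ge1$ with
$$\mathbb P[T(\epsilon_m)\le N]\ge1-2^{-i}.$$
In cases 3 and 4, take $N=\lfloor\omega(C/\epsilon_m)\rfloor$, where $C$ does not depend on $m$. By (1) and (2), for $m\ge C$,
$$N/R_m\le(C/m)^2\mu(R_m)\ \text{ in case 3},\qquad N/R_m^2\le(C/m)^2\ell(R_m)\ \text{ in case 4}. \tag{4}$$

Apply Lemma 2, with $R=R_m$, $H=i$ and $M=2^i$, to the $s$-coordinates of the $2N$ points $z_1,\theta_1,\dots,z_N,\theta_N$. Use part (a) in cases 1 and 3, and part (b) in cases 2 and 4. For all large $m$, the resulting function satisfies
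$$|W'|\le2^{-i}g(R_m),\qquad|W''|\le2^{-i}\ell(R_m). \tag{5}$$
In case 1, (5) is vacuous. In case 3, both bounds follow from (4). In cases 2 and 4, the first bound holds because $2ci/R_m\to0$. The second is vacuous in case 2 and follows from (4) in case 4.

Fix $m=m_i$, larger than all earlier choices, such that

- (5) holds;
- $R_m>2S_{i'}$ for all $i'<i$; and
- with probability at least $1-2^{-i}$, every objective evaluation in the entire run on $F_{i-1}$ takes place in $B(R_m)$.

The last requirement can be met because there are almost surely finitely many such evaluations. Let $W_i$ be the corresponding function, and let $\bar\epsilon_i=\epsilon_m$.

Next, choose $S_i$ so large that the $2N$ points all have norm less than $S_i$ with probability at least $1-2^{-i}$. The first and second derivatives of $V_i$ that involve $t$ tend to zero uniformly as $S_i\to\infty$. By (5), we may therefore also require
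$$\|\dot V_i\|\le2^{1-i}g(R_m),\qquad\|\ddot V_i\|\le2^{1-i}\ell(R_m). \tag{6}$$

We record where the approximate stationary points of $F_{i-1}$ lie. If $\|\dot F_{i-1}(\theta)\|\le\epsilon_m$, then $t>2R_m$ by (3) and Lemma 1. All earlier rises vanish in that region, so $\partial_sF_{i-1}(\theta)=\phi'(s)$, and Lemma 1 gives $s>2R_m$. Hence
$$\|\dot F_{i-1}(\theta)\|\le\bar\epsilon_i\quad\Longrightarrow\quad W_i(s)=i. \tag{7}$$

*The limit.* Let $F=F_0+\sum_iV_i$. Since $V_i$ vanishes on $B(R_{m_i})$, the sum is locally finite. Thus $F$ is positive and $C^\infty$, and it has no stationary point by (3). Only terms with $R_{m_i}<R$ contribute on $B(R)$. By (6) and monotonicity, they add at most $2g(R)$ to the norm of the gradient and $2\ell(R)$ to the norm of the Hessian. Hence $F\in\mathcal F(\ell,g)$.

With $m$ and $N$ as in stage $i$, let $\mathcal E_i$ be the event that, in the run on $F_{i-1}$,

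- $T(\bar\epsilon_i)\le N$;
- $W_i$ is constant near the $s$-coordinate of each of the $2N$ points;
- these points have norm less than $S_i$; and
- all objective evaluations take place in $B(R_m)$.

Then $\mathbb P[\mathcal E_i]\ge1-4\cdot2^{-i}$. Later rises vanish on $B(2S_i)$. So, on $\mathcal E_i$, the difference $F-F_{i-1}$ is constant near $\theta_0$ and near each of the $2N$ points. It is also zero wherever the objective is evaluated.

By induction on time, the runs on $F$ and $F_{i-1}$ with the same seed agree through time $N$ on $\mathcal E_i$, and they have the same $T(\bar\epsilon_i)$. By (7),
$$F(\theta_{T(\bar\epsilon_i)})\ge V_i(\theta_{T(\bar\epsilon_i)})=i.$$
By the Borel–Cantelli lemma, almost surely $\mathcal E_i$ occurs for all large $i$. ∎

**Remark 1.** In case 1, a single objective defeats any countable family of convergent methods, since we can assign infinitely many stages to each of them.

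**Remark 2.** The result of [8] gives $F(\theta_k)\to\infty$ along the whole sequence. This cannot hold for all methods: one that reports an enumeration of $\mathbb Q^n$ is convergent and has $\liminf_kF(\theta_k)=\inf F$.

Theorem 1 also applies when the objective is computed by numerical integration. Every $C^\infty$ objective on $\mathbb R^2$ is a sum of integrals over regions determined by $\theta$, as in [8, Eq. 1]:
$$F(s,t)=F(0,0)+\int_0^sf_1(x)\,dx+\int_0^tf_2(y)\,dy+\int_0^s\!\!\int_0^tf_3(x,y)\,dy\,dx. \tag{8}$$

**Corollary 1.** No convergent method that accesses (8) only through point evaluations of $\dot F,f_1,f_2,f_3$ is safe on the $C^\infty$ members of $\mathcal F$.

*Proof.* We have $f_1=\partial_sF(\cdot,0)$, $f_2=\partial_tF(0,\cdot)$ and $f_3=\partial_s\partial_tF$. Such a method is therefore an extended method, and case 1 applies. ∎

In particular, a line search or an event-driven method loses either convergence or safety when its objective values are replaced by a quadrature of (8), whether fixed, adaptive or Monte Carlo.

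## 4 Algorithm Design

We now give a method that is safe whenever the thresholds permit. It performs a sequence of gradient descent *runs* from $\theta_0$, and has three components: a step length matched to $\omega$, audits that replace objective evaluations, and an acceptance event. If $\dot F(\theta_0)=0$, the method stays at $\theta_0$, so we assume $\gamma_0:=\|\dot F(\theta_0)\|>0$.

### 4.1 Step Length Strategy

Run $r\geq 1$ uses $\lambda=2^r$ and starts at $\psi_0=\theta_0$. Its $j$th *step* is the segment from $\psi_j$ to $\psi_{j+1}=\psi_j+h_jd_j$, where
$$\gamma_j=\min_{i\le j}\|\dot F(\psi_i)\|,\qquad d_j=-\frac{\dot F(\psi_j)}{\|\dot F(\psi_j)\|},\qquad h_j=\frac1{\gamma_j\,\omega(\lambda/\gamma_j)}\le\frac{\gamma_j}{\lambda^2}. \tag{9}$$
If $\gamma_j=0$, we set $h_j=0$ and $d_j=0$. For $\omega(R)=R^2$, this is gradient descent with step size $4^{-r}$, with the gradient clipped to the smallest norm seen so far in the run.

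For given $F$ and $r$, (9) defines an infinite nonrandom path. The audits decide only how much of it is executed.

### 4.2 Gradient Audits

For $u\in[0,1]$, define
$$\xi_j(u)=\max\bigl\{0,\ \dot F(\psi_j+uh_jd_j)^\intercal d_j+\gamma_j/2\bigr\}.$$
An *audit* of step $j$ at $u$ costs one gradient evaluation, and it *fails* if $\xi_j(u)>0$. We call step $j$ *clean* if $\xi_j\equiv0$.

Fix an enumeration $u_0,u_1,\dots$ of $\mathbb Q\cap[0,1]$. The algorithm schedules an audit of every step at every $u_a$. Its randomized version also audits each new step at a uniform point. Let $U_{r,j}$ be independent uniform random variables on $[0,1]$.

### 4.3 Event-based Acceptance

The reported iterate $\theta$ changes only when the gradient norm reaches a threshold $\tau$.

**Algorithm 1** (Gradient descent with audits)

1. Set $\theta\leftarrow\theta_0$, $\tau\leftarrow\gamma_0/2$ and $r\leftarrow0$.
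2. *(New run)* Set $r\leftarrow r+1$, $j\leftarrow0$ and $\psi_0\leftarrow\theta_0$.
3. *(Step)* Compute $\psi_{j+1}$ and $\gamma_{j+1}$ from (9).
4. *(Scheduled audit)* Write $j+1=2^a(2i+1)$ with integers $a,i\ge0$. If $\xi_i(u_a)>0$, go to line 2.
5. *(Randomized version only)* If $\xi_j(U_{r,j})>0$, go to line 2.
6. *(Acceptance)* If $\gamma_{j+1}\le\tau$, set $\theta$ to a point among $\psi_0,\dots,\psi_{j+1}$ with gradient norm $\gamma_{j+1}$, and halve $\tau$.
7. Set $j\leftarrow j+1$ and go to line 3.

An iteration uses at most three gradient evaluations. We let $\theta_k$ be the value of $\theta$ once the $k$th evaluation has been processed. At all times, $\|\dot F(\theta)\|\le2\tau$.

## 5 Global Convergence Analysis

The analysis has three parts.

1. We bound the change in the objective along a run by the measure of the points at which an audit would fail (Lemmas 3 and 4).
2. We show that the gradient tends to zero on all of $\mathcal F$, and that the method has order $\omega$ (Theorem 2).
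3. We show that the method is safe under the relevant threshold condition (Theorem 3).

### 5.1 Descent along a Run

Fix $F\in\mathcal F$ and a run $r$. Let $p_j$ be the Lebesgue measure of $\{u:\xi_j(u)>0\}$, and define
$$E_j=\sum_{i<j}h_i\gamma_i,\qquad\eta_j=h_j\int_0^1\xi_j(u)\,du,\qquad A=4\Delta+\gamma_0^2+\gamma_0.$$
By (9), for $\epsilon>0$,
$$\gamma_j>\epsilon\quad\Longrightarrow\quad h_j\gamma_j\ge1/\omega(\lambda/\epsilon). \tag{10}$$

**Lemma 3.** For every $j$,
$$-\Delta\le F(\psi_j)-F(\theta_0)\le-\tfrac12E_j+\sum_{i<j}\eta_i. \tag{11}$$
If step $j$ lies in $B(R)$, then
$$\eta_j\le\min\bigl\{\tfrac12L(R)h_j^2p_j^2,\ \tfrac32G(R)h_jp_j\bigr\}, \tag{12}$$
and the step is clean whenever $L(R)h_j\le\gamma_j/2$. In particular, it is clean whenever $\lambda^2\ge2L(R)$.

*Proof.* The directional derivative along step $j$ is at most $-\gamma_j/2+\xi_j$. Integrating and summing gives (11).

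The other claims are trivial if $\gamma_j=0$. Otherwise, the directional derivative is at most $-\gamma_j$ at $u=0$, and it is $L(R)h_j$-Lipschitz in $u$. This proves the criterion for cleanness. It also shows that $\xi_j$ is $L(R)h_j$-Lipschitz with $\xi_j(0)=0$.

Thus $\xi_j$ vanishes at the left endpoint of each component of $\{\xi_j>0\}$. Its integral over a component of length $w$ is at most $L(R)h_jw^2/2$. The lengths sum to $p_j$, which gives the first bound in (12). The second follows from $\xi_j\le G(R)+\gamma_j/2\le\frac32G(R)$. ∎

By (11),
$$\text{steps }0,\dots,j-1\text{ clean}\quad\Longrightarrow\quad F(\psi_j)\le F(\theta_0)\ \text{ and }\ E_j\le2\Delta. \tag{13}$$

**Lemma 4.** (a) If $E_j\le4\Delta$ and $\gamma_j>0$, then step $j$ lies in $B(A/\gamma_j)$, and $A/\gamma_j\ge1$. (b) If a run never ends, all of its steps are clean.

*Proof.* For (a), the $\gamma_i$ are nonincreasing, so
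$$\sum_{i\le j}h_i\le E_{j+1}/\gamma_j\le(4\Delta+\gamma_0^2)/\gamma_j.$$
Also, $A\geq\gamma_0\geq\gamma_j$. For (b), line 4 shows that each continuous function $\xi_i$ vanishes at every rational point of $[0,1]$. ∎

### 5.2 Analysis of the Gradient

**Theorem 2.** The following hold for both versions of Algorithm 1 and for every value of the seed.

1. If $F\in\mathcal F$, infinitely many acceptances occur and $\dot F(\theta_k)\to0$.
2. If $F\in\mathcal F$ has a globally $L$-Lipschitz gradient, then $T(\epsilon)\le\omega(C/\epsilon)$ for all $\epsilon\in(0,1)$, where $C$ depends only on $L$ and $\Delta$.

*Proof.* *Part 1.* Suppose that $\tau$ is eventually equal to a constant $\epsilon\in(0,\gamma_0)$.

If some run never ends, then $E_j\le2\Delta$ for all $j$, by Lemma 4(b) and (13). By (10), $\gamma_j\le\epsilon$ for all large $j$. Line 6 then halves $\tau$ again, a contradiction.

Otherwise, consider a run that starts after $\tau$ has become constant and has $\lambda^2\ge2L(A/\epsilon)$. By induction, using (13), Lemma 4(a) and Lemma 3, every step with $\gamma_j>\epsilon$ is clean. By (10) and (13), there are finitely many such steps. No audit fails while they are executed, so the run reaches line 6 with $\gamma_{j+1}\le\epsilon$. This is again a contradiction.

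Hence $\tau\to0$, and part 1 follows from $\|\dot F(\theta)\|\le2\tau$.

*Part 2.* We may assume $L\ge1$. Let $r^*\geq 1$ be the least integer with $4^{r^*}\ge2L$. All steps of run $r^*$ are clean, so no later run is started. Choose $a^*$ so that $\{u_0,\dots,u_{a^*}\}$ meets every closed subinterval of $[0,1]$ of length $1/L$. For $\epsilon\in(0,\gamma_0)$, let
$$N=\lfloor4\Delta\,\omega(2^{r^*}/\epsilon)\rfloor+1.$$

We claim that each run executes at most $2^{a^*+1}N$ iterations with $\gamma_j>\epsilon$. This is clear if $\gamma_{N-1}\le\epsilon$. Otherwise $E_N>4\Delta$ by (10), and (11) gives
$$\sum_{i<N}\eta_i\ge E_N/2-\Delta>E_N/4.$$
Thus $\eta_i>h_i\gamma_i/4$ for some $i<N$, and so $\xi_i(u)>\gamma_i/4$ for some $u$. The function $\xi_i$ vanishes at $0$ and has Lipschitz constant at most $Lh_i\le L\gamma_i/4$. Hence $u>1/L$, and $\xi_i>0$ on $[u-1/L,u]$. This interval contains some $u_a$ with $a\le a^*$, so line 4 ends the run within $2^{a^*}(2i+1)$ iterations. This proves the claim.

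Until line 6 is first reached with $\gamma_{j+1}\le\epsilon$, every executed iteration has $\gamma_j>\epsilon$. At that moment, either a point with gradient norm at most $\epsilon$ is accepted, or $\tau<\epsilon$. In both cases $\|\dot F(\theta)\|\le2\epsilon$. Therefore
$$T(2\epsilon)\le1+3r^*2^{a^*+1}N.$$
For $\epsilon\ge\gamma_0$ we have $T(2\epsilon)=0$. Part 2 follows from (1) and the fact that $\omega\ge1$ on $[1,\infty)$. ∎

### 5.3 Analysis of the Optimality Gap

**Theorem 3.** Let $F\in\mathcal F(\ell,g)$.

1. Under Condition D, the deterministic version of Algorithm 1 satisfies $F(\theta_k)\le F(\theta_0)$ for all large $k$.
2. Under Condition R, the randomized version almost surely satisfies $F(\theta_k)\le F(\theta_0)$ for all large $k$.

*Proof.* Call $\psi$ an *ascent point* if $F(\psi)>F(\theta_0)$. Infinitely many acceptances occur, by Theorem 2. A run that never ends accepts no ascent point, by Lemma 4(b) and (13). It therefore suffices to show that only finitely many runs accept an ascent point.

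*Part 1.* By (1), we can enlarge $K$ so that $R^2L(R)\le\omega(KR)$ for all $R\ge1$. Let $\lambda\ge\max(KA,2K)$. Suppose that $E_j\le4\Delta$ and $\gamma_j>0$, and put $R=A/\gamma_j$. By (9) and (1),
$$\frac{L(R)h_j}{\gamma_j}=\frac{R^2L(R)}{A^2\,\omega(\lambda/\gamma_j)}\le\frac{\omega(KA/\gamma_j)}{A^2\,\omega(\lambda/\gamma_j)}\le\frac{K^2}{\lambda^2}\le\frac12.$$
By Lemmas 3 and 4(a), step $j$ is clean. Induction with (13) shows that every step of the run is clean. Thus no run with large $r$ has an ascent point among its $\psi_j$.

*Part 2.* Here every run may have steps that are not clean. We show that a run is unlikely to pass enough of them to reach an ascent point.

Let $\mu_F=\min(\sqrt L,G)$. By (1), we can enlarge $K$ so that $R\,\mu_F(R)\le\omega(KR)$ for all $R\ge1$. Choose $\rho\in(0,1]$ with $\|\dot F\|\ge\gamma_0/2$ on $B(\rho)$. Take $r$ so large that
$$\lambda\ge KA,\qquad\lambda^2\ge2L(1),\qquad b:=K^2A/\lambda^2\le1.$$
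Suppose that $E_j\le4\Delta$ and $\gamma_j>0$, and put $R=A/\gamma_j$. Then
$$\mu_F(R)h_j=\frac{R\,\mu_F(R)}{A\,\omega(\lambda/\gamma_j)}\le\frac{\omega(KA/\gamma_j)}{A\,\omega(\lambda/\gamma_j)}\le b.$$
By Lemma 4(a) and (12),
$$E_j\le4\Delta\quad\Longrightarrow\quad\eta_j\le2b\,p_j. \tag{14}$$
This implication also holds when $\gamma_j=0$.

Suppose that the path of run $r$ has an ascent point, and let $\psi_J$ be the first. Both $J$ and $P:=\sum_{j<J}p_j$ are nonrandom. We bound $P$ from below in two cases.

- Suppose $E_J>4\Delta$. Let $J'\le J$ be the first index with $E_{J'}>4\Delta$. Applying (11) at $J'$ and using (14) gives $-\Delta\le-2\Delta+2bP$. Hence $P\ge\Delta/(2b)$.
- Suppose $E_J\le4\Delta$. Applying (11) at $J$ and using (14) gives $2bP>E_J/2$. Steps contained in $B(\rho)$ are clean, so by (13) some step $i<J$ leaves $B(\rho)$. For the first such step, $\gamma_i\ge\gamma_0/2$ and $h_0+\dots+h_i>\rho$. Hence $E_J\ge\rho\gamma_0/2$, and $P\ge\rho\gamma_0/(8b)$.

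In both cases $P\ge\kappa4^r$, where $\kappa>0$ does not depend on $r$. Run $r$ can accept an ascent point only if $\xi_j(U_{r,j})=0$ for all $j<J$. This has probability
$$\prod_{j<J}(1-p_j)\le e^{-P}\le\exp(-\kappa4^r).$$
These probabilities are summable, and the Borel–Cantelli lemma completes the proof. ∎

**Remark 3.** Suppose that the level set $\{F\le F(\theta_0)\}$ lies in some $B(R)$. By (13) and Lemma 3, every step of a run with $\lambda^2\ge2L(R+\gamma_0)$ is clean. Algorithm 1 is then safe for any rate, with no growth condition. Unbounded level sets are therefore necessary in Theorem 1.

## 6 Rates Compatible with a Bounded Optimality Gap

**Theorem 4.** Let $n\ge2$, let $\ell,g$ be growth functions, and let $\omega$ be a rate.

1. A deterministic OFFO method of order $\omega$ that is safe on $\mathcal F(\ell,g)$ exists if and only if Condition D holds.
2. A randomized OFFO method of order $\omega$ that is safe on $\mathcal F(\ell,g)$ exists if and only if Condition R holds.
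3. No convergent OFFO method is safe on $\mathcal F$, and no convergent deterministic one is safe on $\mathcal F(\infty,1)$.

*Proof.* Theorems 2 and 3 give existence. Theorem 1 gives nonexistence. ∎

Taking $\omega(R)=R^2$ and $g\equiv\infty$ yields the thresholds stated in the abstract.

**Corollary 2.** Let $n\ge2$. A deterministic OFFO method of order $R^2$ can be safe on $\mathcal F(\ell,\infty)$ if and only if $\ell$ is bounded. A randomized one can be safe on this class if and only if $\ell(R)=O(R^2)$.

Finally, we show that the hypothesis $n\ge2$ is needed. In particular, the one-dimensional result of [8] does not extend to all OFFO methods.

**Theorem 5.** For $n=1$, there is a deterministic OFFO method of order $R^2$ such that, for every $F\in\mathcal F$, $\dot F(\theta_k)\to0$ and $F(\theta_k)\le F(\theta_0)$ for all large $k$.

*Proof.* If $\dot F(0)=0$, stay at $0$. Otherwise, by reflection, assume $\dot F(0)<0$. Alternate the evaluations of the deterministic Algorithm 1, with $\omega(R)=R^2$, and evaluations of $\dot F$ along an enumeration of the positive rationals.

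Suppose $\dot F\le0$ on $[0,\infty)$. Then all iterates lie in $[0,\infty)$, where $F\le F(0)$, and Theorem 2 gives the remaining claims.

Otherwise, the enumeration eventually finds a point with positive derivative. At that time, abandon Algorithm 1 and proceed in rounds. In round $m$, evaluate $\dot F$ at the next rational, and let $b_m$ be the smallest enumerated point with positive derivative. Bisect $[0,b_m]$ a total of $m$ times, keeping $\dot F\le0$ at the left endpoint and $\dot F>0$ at the right endpoint. Report the left endpoint.

The reported derivative has magnitude at most $L(b_1)b_12^{-m}$, and the first $m$ rounds use $O(m^2)$ evaluations. This proves the claims about the gradient and the order.

Moreover, $b_m$ decreases to $b^*=\inf\{s>0:\dot F(s)>0\}$. The objective is nonincreasing on $[0,b^*]$, and $F(b^*)<F(0)$. By continuity, $F\le F(0)$ on $[0,b_m]$ for all large $m$. ∎

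## 7 Conclusion

In two or more dimensions, anti-convergence is a consequence of the information available to OFFO methods. A convergent method that is safe on the whole locally Lipschitz smooth class must evaluate the objective infinitely often on some problems, and quadrature cannot replace these evaluations. Under growth restrictions, Conditions D and R determine exactly which complexities are compatible with a bounded optimality gap.

Algorithm 1 is designed to attain these thresholds, and we have not tuned its constants or tested it numerically. Its complexity bound is stated for globally Lipschitz smooth objectives. It remains open whether additional structure, such as the sums of univariate integrals in quasi-likelihood estimation, permits a safe method without any growth restriction.
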